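# Regression Quantification Without a Known Invariant Function: the Flattest Ratio Estimator and its Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression quantification estimates how the prevalence of a label varies with a covariate, from $n_U$ unlabeled instances and from $n_L$ labeled instances per class in which the covariate is not recorded. The regression ratio estimator of Vaz, Izbicki and Stern solves this problem, given a function of the features that is independent of the covariate within each class. They ask how far this assumption can be relaxed. We treat the case in which such a function exists in a given class but is unknown. The other functions may drift with the covariate, provided that their drift is uncorrelated with the prevalence. For a ball of a reproducing kernel Hilbert space and a $\gamma$-Hölder prevalence on $[0,1]^d$, the minimax squared error is then of order $n_L^{-1/2}+n_U^{-1/2}+n_U^{-2\gamma/(2\gamma+d)}$. With a known function it is $n_L^{-1}+n_U^{-2\gamma/(2\gamma+d)}$. Two binary candidates already force this loss. A single estimator attains both rates and every intermediate one. For classifiers of VC dimension $V$, a prevalence that does vary and enough unlabeled data, the minimax rate is $\min\{\sqrt{V/n_L},\,n_L^{-2\gamma/(4\gamma+d)}\}$, so the cost in labels eventually stops growing with the class.

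## 1. Introduction

A company that follows the share of positive reviews of a product over time usually has many dated reviews without labels and an undated labeled corpus. Estimating a prevalence from such data is called quantification (Forman, 2008). Under prior probability shift, the standard solution averages a function $g$ of the features and rescales the average by the class means of $g$ (Forman, 2008; Bella et al., 2010; Lipton et al., 2018).

Vaz, Izbicki and Stern (2019, Section 3.2) extend this ratio estimator to the curve $\theta(z)=\mathbb P(Y=1\mid Z=z)$, where $Z$ is a covariate such as time. They bound its squared error by $n_L^{-1}$ plus the error of one nonparametric regression. The bound needs $g$ to be *invariant*, that is, independent of $Z$ given the label (their Assumption 6). Their paper ends by asking how much this condition can be weakened.

The condition is demanding because it must hold for the function that the analyst picks. Some vocabulary may keep its meaning over the years while other vocabulary does not, and an undated corpus cannot tell the two apart. Here we assume only that *some* member of a class $\mathcal G$ is invariant. The other members may drift by any amount and without any smoothness. We restrict only the covariance between their drift and the prevalence.

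When this covariance is zero, drift can only add variation to a ratio curve, so $\theta$ is the flattest one. We determine the minimax cost of finding it. The table gives the squared error rates for a scalar covariate and a twice differentiable prevalence, the case worked out by Vaz et al.

| What is known | Rate |
|---|---|
| A given $g$ is invariant (Vaz et al., 2019) | $n_L^{-1}+n_U^{-4/5}$ |
| Some $g$ in a kernel ball is invariant | $n_L^{-1/2}+n_U^{-1/2}$ |
| Some classifier in a class of VC dimension $V$ is invariant, $\theta$ varies, and $n_U\ge Vn_L$ | $\min\{\sqrt{V/n_L},\,n_L^{-4/9}\}$ |

Other relaxations of prior shift, such as sparse joint shift (Chen et al., 2022; Tasche, 2023) and conditional probability shift (Teisseyre and Mielniczuk, 2025), need the covariate in the labeled sample. Invariant prediction needs labels from several environments (Peters et al., 2016; Arjovsky et al., 2019). Gong et al. (2016) search for invariant features by matching distributions between two populations. We know of no earlier minimax rate for regression quantification with an unknown invariant function.

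Minimizing a variance subject to a unit response is the principle of Capon's (1969) beamformer, and we borrow it. Errors in the assumed response are known to cancel the signal (Dick et al., 2010), and norm constraints are a classical remedy (Cox et al., 1987; Li et al., 2003). Cheng et al. (2026) give local minimax bounds for beamforming with finite training data, leaving such errors aside. Our estimators also use projection-kernel U-statistics (Robins et al., 2008) and covers built from unlabeled data (Benedek and Itai, 1991). The contributions of this paper are the model, the lower bounds, and the estimators that match them.

Section 2 introduces the model. Subsection 2.1 gives the lower bounds, and Subsection 2.2 attains them for kernel classes. Subsection 3.1 treats classes of arbitrary size, and Subsection 3.2 shows which conditions cannot be removed. Proofs are in the appendix.

## 2. Regression quantification with an unknown invariant function

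For each $y\in\{0,1\}$, the labeled sample has $n_L$ independent feature vectors with law $P_y$. Independently, we observe $n_U$ i.i.d. copies of $(X,Z)$ from the target population, where $Y$ is hidden and $Z\in[0,1]^d$. Probabilities involving $(X,Y,Z)$ refer to the target population. We write $\langle f,f'\rangle=\mathbb E[f(Z)f'(Z)]$, and $\|f\|$ is the corresponding norm.

Fix $\gamma>0$ and $L,C_0\ge1$, and let $\ell$ be the largest integer strictly smaller than $\gamma$. Let $\Theta$ be the set of functions from $[0,1]^d$ to $[0,1]$ whose derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $L$.

**Assumption 1 (Prior shift and regularity).** Given $Y=y$, $X$ has law $P_y$. The covariate $Z$ has an unknown density $p$ with $1/C_0\le p\le C_0$. The prevalence $\theta(z)=\mathbb P(Y=1\mid Z=z)$ belongs to $\Theta$.

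Let $\mathcal G$ be a pointwise measurable class of functions of $X$, all bounded by $B$. The positive constants $c$ and $C$ depend only on $(\gamma,d,L,C_0,B)$ and, in Section 3, on a constant $v_0$.

**Definition 1.** For bounded $g$, let $\mu_y(g)=\int g\,dP_y$, $\Delta(g)=\mu_1(g)-\mu_0(g)$ and $m_g(z)=\mathbb E[g(X)\mid Z=z]$. The *drift* of $g$ is
$$D_g=m_g-(1-\theta)\mu_0(g)-\theta\mu_1(g).$$
If $\Delta(g)\ne0$, the *ratio curve* of $g$ is
$$\theta_g=\frac{m_g-\mu_0(g)}{\Delta(g)}=\theta+\frac{D_g}{\Delta(g)}.$$

The ratio curve is the population version of the untrimmed regression ratio estimator. An invariant function has no drift.

**Assumption 2 (Unknown invariant function).** There is $g^*\in\mathcal G$ such that $g^*(X)$ is independent of $Z$ given $Y$, $\mu_0(g^*)=0$ and $\mu_1(g^*)=1$.

The values 0 and 1 only fix the location and scale of $g^*$. With them, $m_{g^*}=\theta$.

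**Assumption 3 (Drift).** For every $g\in\mathcal G$, $|\mathrm{Cov}(\theta(Z),D_g(Z))|\le\kappa$ and $\|D_g\|\le\tau$. Here $\kappa\in[0,1]$ and $\tau\in[0,\infty]$.

If $Z$ does not affect the features within a class, one can take $\tau=0$. The case of main interest is $\kappa=0$ and $\tau=\infty$. The bound $\kappa=0$ is a real restriction, which does not follow from the invariance of a single function.

**Example 1.** Each of the following gives $\kappa=0$.

1. *Parallel drift.* Suppose $\mathbb E[g(X)\mid Y,Z]-\mathbb E[g(X)\mid Y]=u_g(Z)$ does not depend on $Y$. Then $D_g=u_g$ and $\mathbb E[u_g(Z)\mid Y]=0$, so $\langle\theta,D_g\rangle=\mathbb E[Yu_g(Z)]=0$.
2. *Independent style.* Suppose that, given $Y$, $X$ depends on $Z$ only through an unknown function $W=w(Z)$ that is independent of $\theta(Z)$. Then $W$ is independent of $Y$, and $D_g=(1-\theta)u_0(W)+\theta u_1(W)$ with $\mathbb E u_y(W)=0$. Hence $\langle\theta,D_g\rangle=0$.

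**Proposition 1.** Under Assumptions 1–3 with $\kappa=0$, every $g\in\mathcal G$ with $\Delta(g)\ne0$ satisfies
$$\mathbb V[\theta_g(Z)]=\mathbb V[\theta(Z)]+\|\theta_g-\theta\|^2 .$$
Hence $\theta$ is the unique ratio curve of least variance.

Thus $\theta$ is identified. The same identity suggests why estimation is slow. A bias of size $\omega$ raises the variance of a curve only by $\omega^2$, whereas an error $\epsilon$ in its denominator changes the variance by order $\epsilon$.

### 2.1 Lower bounds on the risk

Let $M(\mathcal G,\kappa,\tau)=\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta\|^2$, where the supremum is over all distributions that satisfy Assumptions 1–3.

**Definition 2.** The class $\mathcal G$ has $J$ *switches* if there are $4J$ distinct points, indexed by $(j,x_+,x_-)\in\{1,\dots,J\}\times\{-1,1\}^2$, such that for every $\sigma\in\{+,-\}^J$ some $g_\sigma\in\mathcal G$ satisfies
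$$g_\sigma(j,x_+,x_-)=\tfrac12+2x_{\sigma_j}.$$

A class with one switch may consist of just two binary scores.

**Theorem 1.**

(a) If $\mathcal G$ has one switch, then
$$M(\mathcal G,\kappa,\tau)\ge c\min\{\tau^2,\ \kappa+n_L^{-1/2}+n_U^{-1/2}\}.$$

(b) If $\mathcal G$ has $J=N^d$ switches, where $N$ is a positive integer, then
$$M(\mathcal G,\kappa,\infty)\ge c\min\Big\{J^{-2\gamma/d},\ \kappa+\sqrt{J/n_L}+\sqrt{J/n_U}\Big\}.$$

Both bounds hold when $Z$ is known to be uniform and $\mathbb V[\theta(Z)]\ge v_*$, for a constant $v_*(\gamma,d)>0$.

The $n_L$ terms persist even if the target law of $(X,Z)$ is revealed, and the $n_U$ terms persist even if $P_0$ and $P_1$ are revealed. For $\kappa=0$, the distributions used in (a) have parallel drift. So a choice between two scores already replaces the $n_L^{-1}$ of Vaz et al. by its square root.

### 2.2 The flattest ratio estimator and its risk

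Vaz et al. (2019, Section 2.3) choose $g$ in a reproducing kernel Hilbert space. We use the same kind of class with a different criterion. Let $K$ be a kernel with $K(x,x)\le1$ and a separable space $\mathcal H_K$, and let
$$\mathcal G_K=\{g\in\mathcal H_K:\|g\|_{\mathcal H_K}\le B\}.$$

The quantity $\nu(g)=|\mu_0(g)|+|\mu_1(g)-1|$ measures how far $g$ is from being normalized. Let $\hat\nu(g)$ be its version computed from labeled averages $\hat\mu_y(g)$. If $\nu(g)=0$, then $\theta_g=m_g$, and the mean of this curve is $\mathbb E\theta(Z)$ whatever $g$ is. We therefore minimize an estimate of $\|m_g\|^2$ plus a multiple of $\hat\nu(g)$.

Assume $n_U\ge4$, and take two disjoint target subsamples of size $n=\lfloor n_U/2\rfloor$. Let $h=1/\lceil n^{1/(2\gamma+d)}\rceil$. Let $\mathcal S_h$ be the space of functions that are polynomials of degree at most $\ell$ on each cube of the grid of side $h$. Note that $\mathcal S_h\subset\mathcal S_{h^2}$.

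Let $\varphi(z)$ be the vector of the piecewise Legendre basis of $\mathcal S_h$, orthonormal for Lebesgue measure. Let $k(z,z')$ be the kernel of the Lebesgue-orthogonal projection $\Pi$ onto $\mathcal S_{h^2}$.

**Definition 3 (Flattest ratio estimator).**

1. On the first subsample, let $\hat\Gamma=n^{-1}\sum_i\varphi(Z_i)\varphi(Z_i)^t$. If all its eigenvalues lie in $[1/(2C_0),2C_0]$, let $\hat m_g$ be the least squares fit of $g(X_i)$ on $Z_i$ in $\mathcal S_h$. Otherwise let $\hat m_g=0$.
2. On the second subsample, let $e_{g,i}=g(X_i)-\hat m_g(Z_i)$ and
$$\hat T(g)=\frac1n\sum_i\big\{2\hat m_g(Z_i)g(X_i)-\hat m_g(Z_i)^2\big\}+\frac{2C_0}{n(n-1)}\sum_{i\ne j}e_{g,i}\,k(Z_i,Z_j)\,e_{g,j}.$$
3. Let $\hat g$ minimize $\hat T(g)+3\hat\nu(g)$ over $\mathcal G_K$, and set $\hat\theta_F=\max(0,\min(1,\hat m_{\hat g}))$.

The second sum in $\hat T$ penalizes drift that is too rough for $\hat m_g$ to capture. The criterion depends on $g$ only through its values on the sample. Hence the minimization reduces to a finite-dimensional ball, and the minimum is attained.

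**Theorem 2.** Under Assumptions 1–3 with $\mathcal G=\mathcal G_K$,
$$\mathbb E\|\hat\theta_F-\theta\|^2\le C\Big[\min\{\tau^2,\ \kappa+n_L^{-1/2}+n_U^{-1/2}\}+n_L^{-1}+n_U^{-2\gamma/(2\gamma+d)}\Big].$$

**Corollary 1.** Suppose $K$ has a nonsingular Gram matrix at some four points, as the Gaussian kernel does. There is $B_0(K)$ such that, for $B\ge B_0(K)$ and uniformly in $n_L,n_U,\kappa,\tau$,
$$M(\mathcal G_K,\kappa,\tau)\asymp\min\{\tau^2,\ \kappa+n_L^{-1/2}+n_U^{-1/2}\}+n_L^{-1}+n_U^{-2\gamma/(2\gamma+d)} .$$

The estimator uses neither $\kappa$ nor $\tau$. When nothing drifts, it has the rate that Vaz et al. obtain with a known invariant function. Under unrestricted uncorrelated drift, smoothness beyond $\gamma=d/2$ brings no further gain. The corollary also shows that a covariance of size $\kappa$ enters the squared error linearly. Some control of it is therefore necessary unless the drift itself is small.

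## 3. Extensions

### 3.1 Classes of arbitrary size

Theorem 1(b) shows that the risk can grow with the class. If the prevalence does vary, this growth stops. The unlabeled data can discard every function whose regression on $Z$ is not close to $\Theta$, and can keep one representative for each remaining curve.

Let $\hat{\mathbb E}$ denote the average over the target sample. For $f\in\Theta$ and $g\in\mathcal G$, define
$$\hat H(f,g)=\sup_{f'\in\Theta}\big|\hat{\mathbb E}[f'(Z)\{g(X)-f(Z)\}]\big|.$$
For $\delta\in(0,1]$, the set $\Theta$ can be partitioned into sets $\Theta_1,\dots,\Theta_{N_\delta}$ of diameter at most $\delta$ in the supremum norm, with $\log N_\delta\le C\delta^{-d/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Definition 4 (Screened estimator).** For each $i$, choose $(f_i,g_i)\in\Theta_i\times\mathcal G$ that minimizes $\hat H$ up to $\delta^2$. Over all $i$, $|a|\le2B$ and $|b|\le2$, minimize
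$$\hat{\mathbb E}[(a+bf_i(Z))^2]+2\hat\nu(a+bg_i)+4\hat H(f_i,g_i).$$
The estimator $\hat\theta_\delta$ is the resulting function $a+bf_i$, trimmed to $[0,1]$.

Its risk involves two uniform deviations, with suprema over $f,f'\in\Theta$ and $g\in\mathcal G$:
$$\xi_L=\sup\sum_y|\hat\mu_y(g)-\mu_y(g)|,\qquad \zeta=\sup|(\hat{\mathbb E}-\mathbb E)[fg]|+\sup|(\hat{\mathbb E}-\mathbb E)[ff']|.$$

**Theorem 3.** Suppose Assumptions 1–3 hold with $\tau=\infty$, and $\mathbb V[\theta(Z)]\ge v_0>0$. Then
$$\mathbb E\|\hat\theta_\delta-\theta\|^2\le C\Big[\kappa+\delta^2+\min\Big\{\sqrt{\delta^{-d/\gamma}/n_L},\ \mathbb E\xi_L\Big\}+\mathbb E\zeta\Big].$$
In particular, $\delta^2=n_L^{-2\gamma/(4\gamma+d)}$ gives a risk of at most $C[\kappa+n_L^{-2\gamma/(4\gamma+d)}+\mathbb E\zeta]$ for every class.

The adjusted count method corresponds to rescaled hard classifiers. Let $\mathcal C$ be any class of $\{0,1\}$-valued functions with VC dimension $4\le V<\infty$. For $B\ge8$, let
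$$\mathcal G_{\mathcal C}=\{a+b\chi:\ \chi\in\mathcal C,\ |a|,|b|\le B/2\}.$$
Let $M_{v_0}$ be the minimax risk for this class when $\tau=\infty$ and $\mathbb V[\theta(Z)]\ge v_0$, where $0<v_0\le v_*$. Define
$$r(V,n)=\min\big\{\sqrt{V/n},\ n^{-2\gamma/(4\gamma+d)}\big\}.$$

**Corollary 2.** For all sample sizes, $M_{v_0}\ge c[\kappa+r(V,n_L)+r(V,n_U)]$. Moreover,
$$\lim_{n_U\to\infty}M_{v_0}\asymp\kappa+r(V,n_L).$$
If $\gamma>d/2$, then also $M_{v_0}\le C[\kappa+r(V,n_L)+\sqrt{V/n_U}]$. This matches the lower bound whenever $n_U\ge Vn_L$ or $V\le n_U^{d/(4\gamma+d)}$.

For large classes, the rate in the number of labels is thus set by the smoothness of $\theta$, although no labeled instance carries a value of $Z$.

### 3.2 Limits of the relaxation

The term $\kappa$ in Theorem 1 shows that Assumption 3 cannot be dropped. The next result deals with the other ingredients.

**Proposition 2.** Let $\kappa=0$ and $\tau=\infty$.

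(a) Without Assumption 2, the minimax risk is at least $c$ for all sample sizes, even with a single binary feature.

(b) If $\mathcal G$ has a switch, there are two distributions satisfying Assumptions 1–3 that share $P_0$, $P_1$ and the target law of $X$, and such that every bounded $g$ with $\Delta(g)\neq0$ has $\|\theta_g-\theta\|\ge c$ under at least one of them.

(c) If $V\ge16n_L^2$, then $M(\mathcal G_{\mathcal C},0,\infty)\ge c$ for every $n_U$.

By (b), no rule that chooses $g$ without looking at $Z$ can remove the bias. This includes the kernel rule that Vaz et al. designed for the problem without covariates. By (c), Corollary 2 needs its lower bound on the variance of $\theta$.

## 4. Final remarks

The invariant function in regression quantification need not be known in advance, provided that the drift of the other candidates is nearly uncorrelated with the prevalence. For kernel classes, we found the minimax rate jointly in both sample sizes, the size of the drift and its covariance with the prevalence. For every VC class, we found the minimax rate in the number of labels.

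Some questions remain open. For VC classes, our bounds in $n_U$ do not match in general when $\gamma\le d/2$ or when $V$ is large relative to $n_U$. The screened estimator is not computationally efficient. Both estimators use $\gamma$ and $B$, and we have not studied adaptation to them.

## Appendix A. Proofs

**Proof of Proposition 1.** Prior shift gives $\mathbb Eg(X)=(1-\mathbb E\theta)\mu_0(g)+(\mathbb E\theta)\mu_1(g)$. Hence $\mathbb ED_g(Z)=0$ and $\mathrm{Cov}(\theta,D_g)=\langle\theta,D_g\rangle$. The identity follows from $\theta_g=\theta+D_g/\Delta(g)$. The minimum is attained at $g^*$. ∎

For every bounded $g$, we also have $m_g-\theta=(1-\theta)\mu_0(g)+\theta(\mu_1(g)-1)+D_g$. Therefore
$$|\langle\theta,m_g-\theta\rangle|\le\nu(g)+|\langle\theta,D_g\rangle|,\qquad\|m_g-\theta\|\le\nu(g)+\|D_g\|.\tag{1}$$

### A.1 Lower bounds

Let $Z$ be uniform, let $J=N^d$, and let $w(z)=(4z_1\bmod1,z_2,\dots,z_d)$. Let $I=I(Z)\in\{1,\dots,J\}$ index the cube of side $1/N$ that contains $w(Z)$.

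Fix a smooth function $\psi_0$, of period 1 in each coordinate, that vanishes near the boundary of $[0,1]^d$ and has $\int\psi_0=0$ and $\int\psi_0^2=1$ on that cube. Put
$$\psi(z)=\psi_0(Nw(z)),\qquad s(z)=s_0\cos(2\pi z_1),\qquad v=s_0^2/2.$$
Given $w(Z)$, the variable $Z_1$ is uniform on four points spaced by $1/4$. Hence $\mathbb E[s\mid w(Z)]=0$ and $\mathbb E[s^2\mid w(Z)]=v$, which give
$$\mathbb E[s\mid I]=\mathbb E[\psi\mid I]=\mathbb E[s\psi\mid I]=0,\qquad\mathbb E[s^2\mid I]=v,\qquad\mathbb E[\psi^2\mid I]=1.\tag{2}$$

For $\sigma\in\{+,-\}^J$, $\omega>0$ and $\alpha\in[0,1]$, define
$$t=s+\omega\sigma_I\psi,\qquad u=(1+\alpha)s-\omega\sigma_I\psi,\qquad\theta_\sigma=(1+t)/2.$$
The function $\sigma_I\psi$ is a sum of smooth bumps with disjoint supports, so its Hölder norm of order $\gamma$ is at most $CN^\gamma$. We can thus fix $s_0$ and $c_1$, depending only on $(\gamma,d)$, such that $\omega\le c_1N^{-\gamma}$ implies
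$$\theta_\sigma\in\Theta,\qquad |t|,|u|\le1/4,\qquad 2\omega^2\le v.$$
Note that $\mathbb V[\theta_\sigma(Z)]\ge v_*:=v/4$. We write $\tilde Y=2Y-1$, so that $\mathbb E[\tilde Y\mid Z]=t$.

**Lemma 1 (Assouad's lemma; see Tsybakov, 2009).** Suppose that the laws of the data under any two values of $\sigma$ that differ in one coordinate have Kullback–Leibler divergence at most $1/2$. Then every estimator has risk at least $\omega^2/8$ for some $\sigma$.

*Proof.* On $\{I=j\}$, the two possible curves are at squared distance $\omega^2/J$. The two losses on this set therefore add up to at least $\omega^2/(2J)$. By Pinsker's inequality the total variation distance is at most $1/2$, so the two risks add up to at least $\omega^2/(4J)$. Average over $\sigma$ and sum over $j$. ∎

**Proof of Theorem 1.** *Construction.* Let $X=(I,X_+,X_-)$ take values in the $4J$ points of Definition 2. Write $A=X_{\sigma_I}$ and $A'=X_{-\sigma_I}$. For $\rho\in[0,1]$, set
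$$\mathbb P(A=x,A'=x'\mid Y,Z)=\tfrac14\Big\{1+\tfrac14x\tilde Y+\tfrac14x'R\Big\},$$
where
$$R=u+\beta(\tilde Y-t),\qquad\beta=\frac{\rho-\langle t,u\rangle}{1-\|t\|^2}.$$
Since $|\beta|\le17/15$, we have $|R|\le2$, so these are probabilities. Let $P_y$ be the resulting law of $X$ given $Y=y$. Assumption 1 then holds.

Given $(Y,Z)$, the sign $A$ has mean $\tilde Y/4$. Hence $g_\sigma=\frac12+2A$ satisfies Assumption 2.

By (2), $\tilde Y$ is a fair sign independent of $I$, and $\mathbb E[R\mid I]=0$. Also
$$\mathbb E[R\tilde Y\mid I]=\langle t,u\rangle+\beta(1-\|t\|^2)=\rho.$$
Thus $\mathbb E[R\mid Y,I]=\rho\tilde Y$. The labeled and unlabeled laws of $(X_+,X_-)$ are therefore
$$\mathbb P(x_+,x_-\mid Y,I)=\tfrac14\Big\{1+\tfrac14\tilde Y(x_{\sigma_I}+\rho x_{-\sigma_I})\Big\},\tag{3}$$
$$\mathbb P(x_+,x_-\mid Z)=\tfrac14\Big\{1+\tfrac14\big[x_+(s+\omega\psi)+x_-(s-\omega\psi)+\alpha s\,x_{-\sigma_I}\big]\Big\}.\tag{4}$$

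*Drift.* On the support, any $g$ bounded by $B$ can be written as
$$g=a_0(I)+a_1(I)A+a_2(I)A'+a_3(I)AA',\qquad |a_l|\le B.$$
Let $\bar a_l=\mathbb Ea_l(I)$. Then
$$m_g=a_0(I)+\tfrac14\{a_1(I)t+a_2(I)u\},\qquad\mu_y(g)=\bar a_0+\tfrac14(2y-1)(\bar a_1+\rho\bar a_2).$$
The conditional moments in (2) do not depend on $I$, so
$$\mathrm{Cov}(\theta,D_g)=\tfrac12\langle t,D_g\rangle=\tfrac18\bar a_2\big\{(1+\alpha)v-\omega^2-\rho(v+\omega^2)\big\}.\tag{5}$$
If $J=1$, then moreover
$$D_g=\tfrac14a_2(u-\rho t).\tag{6}$$

*Divergence.* All probabilities in (3) and (4) are at least $1/8$. Changing $\sigma_j$ affects only instances with $I=j$, an event of probability $1/J$. It changes (3) by at most $(1-\rho)/8$ and (4) by at most $\alpha/8$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\le\{n_L(1-\rho)^2+n_U\alpha^2\}/J.\tag{7}$$

*Choice of parameters.* We use three families. In each of them, $\alpha$ and $1-\rho$ lie in $[0,2\omega^2/v]$.

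- **(L)** Take $\alpha=0$ and $\rho=(v-\omega^2)/(v+\omega^2)$. Then (5) vanishes, and (4) does not depend on $\sigma$. The bound (7) is at most $1/2$ if $\omega^2\le v\sqrt{J/(8n_L)}$.
- **(U)** Take $\alpha=2\omega^2/v$ and $\rho=1$. Then (5) vanishes, and (3) does not depend on $\sigma$. The bound (7) is at most $1/2$ if $\omega^2\le v\sqrt{J/(8n_U)}$.
- **(K)** Take $\alpha=0$ and $\rho=1$. Then (7) vanishes, and the absolute value of (5) is at most $\kappa$ if $\omega^2\le4\kappa/B$.

In each family, take the largest allowed $\omega\le c_1N^{-\gamma}$ and apply Lemma 1. The largest of the three bounds gives (b).

For (a), take $J=1$. By (6), $\|D_g\|\le C\omega$ in all three families, so it suffices to require also $\omega\le\tau/C$. In families (L) and (U) we have $\beta=\rho$, so $\mathbb E[g(X)\mid Y,Z]-\mathbb E[g(X)\mid Y]$ equals (6) and the drift is parallel. ∎

### A.2 Kernel classes

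In this subsection, $\delta^2=n^{-2\gamma/(2\gamma+d)}$, so that $\delta^2\asymp h^{2\gamma}\asymp1/(nh^d)$. We write $K_x=K(x,\cdot)$.

**Lemma 2.** For every $g$, $\sup_z|\hat m_g(z)|\le C\sup_x|g(x)|$. There is a random variable $W$ with $\mathbb EW^2\le C\delta^2$ such that
$$\|\hat m_g-\theta\|\le C\|m_g-\theta\|+W\quad\text{for all }g\in\mathcal G_K.$$

*Proof.* We have $|\varphi(z)|^2\le Ch^{-d}$, and the eigenvalues of $\mathbb E\hat\Gamma$ lie in $[1/C_0,C_0]$. The matrix $\hat\Gamma$ has $h^{-d}$ diagonal blocks of fixed size. Each entry averages variables whose size and variance are at most $Ch^{-d}$. Let $E$ be the event in step 1 of Definition 3. Bernstein's inequality and a union bound give
$$\mathbb P(E^c)\le Ch^{-d}e^{-cnh^d}\le C\delta^2.$$

On $E$, the diagonal entry of $\hat\Gamma$ for the constant basis function shows that each cube contains at most $2C_0nh^d$ points. A least squares fit has no larger sum of squares than the responses. Hence the coefficients of $\hat m_g$ on one cube have squared norm at most $4C_0^2h^d\sup g^2$. This proves the first claim.

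Let $\theta_h\in\mathcal S_h$ be the piecewise Taylor polynomial of $\theta$, so that $\sup|\theta-\theta_h|\le Ch^\gamma$. On $E$,
$$\hat m_g-\theta_h=\varphi^t\hat\Gamma^{-1}r_g,\qquad r_g=\frac1n\sum_i\varphi(Z_i)\{g(X_i)-\theta_h(Z_i)\}.$$
By Bessel's inequality, $|\mathbb Er_g|\le C\|m_g-\theta_h\|$.

The vectors $\varphi(Z)\otimes K_X$ and $\varphi(Z)\theta_h(Z)$ have squared norms at most $Ch^{-d}$. The variance formula for averages in a Hilbert space shows that $W_0=\sup_{g\in\mathcal G_K}|r_g-\mathbb Er_g|$ satisfies $\mathbb EW_0^2\le C/(nh^d)$. Take $W=C(\delta+W_0+\mathbb I(E^c))$. ∎

**Lemma 3.** Let $T(g)$ be the expectation of $\hat T(g)$ given the first subsample, and let $\xi_U=\sup_{g\in\mathcal G_K}|\hat T(g)-T(g)|$. Then $\mathbb E\xi_U^2\le C(n^{-1}+\delta^4)$.

*Proof.* Condition on the first subsample. By linearity and Lemma 2, $\hat m_g(z)=\langle g,\hat m(z)\rangle_{\mathcal H_K}$ for some $\hat m(z)$ of norm at most $C$. Hence $\hat T(g)=\langle g,Ug\rangle_{\mathcal H_K}$ for a random Hilbert–Schmidt operator $U$, and $\xi_U\le B^2\|U-\mathbb EU\|_{HS}$.

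The first part of $U$ is an average of bounded i.i.d. operators, so its variance is at most $C/n$. The second part is $2C_0$ times a U-statistic with kernel
$$G=k(Z_1,Z_2)\,\tfrac12(e_1\otimes e_2+e_2\otimes e_1),\qquad e_i=K_{X_i}-\hat m(Z_i).$$
Hoeffding's variance formula, applied to each coordinate, bounds the variance of this U-statistic by
$$\frac4n\,\mathbb E\big\|\mathbb E[G\mid X_1,Z_1]\big\|_{HS}^2+\frac2{n(n-1)}\,\mathbb E\|G\|_{HS}^2.$$
Now $|k|\le Ch^{-2d}$, and $k$ vanishes unless its arguments share a cube of volume $h^{2d}$. The first expectation is therefore at most $C$, and the second is at most $Ch^{-2d}$. Finally, $h^{-2d}/n^2\asymp\delta^4$. ∎

**Proof of Theorem 2.** Let $\|\cdot\|_2$ be the Lebesgue norm, and let $q_g=p\,(m_g-\hat m_g)$. This function is bounded by $C$, and
$$T(g)=2\langle\hat m_g,m_g\rangle-\|\hat m_g\|^2+2C_0\|\Pi q_g\|_2^2.$$
Expanding squares gives
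$$2\langle\hat m_g,m_g\rangle-\|\hat m_g\|^2=\|\theta\|^2+2\langle\theta,m_g-\theta\rangle+\|\hat m_g-\theta\|^2+2\int(\hat m_g-\theta)q_g .$$
Since $\Pi\hat m_g=\hat m_g$ and $\|\theta-\Pi\theta\|_2\le Ch^{2\gamma}$,
$$2\Big|\int(\hat m_g-\theta)q_g\Big|\le2\|\hat m_g-\theta\|_2\|\Pi q_g\|_2+C\delta^2\le\tfrac12\|\hat m_g-\theta\|^2+2C_0\|\Pi q_g\|_2^2+C\delta^2 .$$
Assumption 3 gives $|\langle\theta,D_g\rangle|\le\min(\kappa,\tau)$. Together with (1), this yields, for every $g\in\mathcal G_K$,
$$T(g)+3\nu(g)\ge\|\theta\|^2+\tfrac12\|\hat m_g-\theta\|^2+\nu(g)-2\min(\kappa,\tau)-C\delta^2.\tag{8}$$
On the other hand, $m_{g^*}=\theta$ and $\nu(g^*)=0$, so
$$T(g^*)+3\nu(g^*)\le\|\theta\|^2+2C_0^2\|\hat m_{g^*}-\theta\|^2.\tag{9}$$

We have $|\hat\nu(g)-\nu(g)|\le\xi_L$, with $\xi_L$ as in Subsection 3.1. The variance formula for averages of $K_X$ gives $\mathbb E\xi_L^2\le4B^2/n_L$. The definition of $\hat g$, (8) and (9) now imply
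$$\tfrac12\|\hat m_{\hat g}-\theta\|^2+\nu(\hat g)\le\Xi,\tag{10}$$
where
$$\Xi=2\min(\kappa,\tau)+6\xi_L+2\xi_U+C\delta^2+C\|\hat m_{g^*}-\theta\|^2.$$

By Lemma 2, the last term of $\Xi$ is bounded and has expectation at most $C\delta^2$. With Lemma 3, we obtain
$$\mathbb E\Xi\le C(\kappa+n_L^{-1/2}+n^{-1/2}+\delta^2),\qquad\mathbb E\Xi^2\le C(\tau^2+n_L^{-1}+\delta^2).$$
The first inequality and (10) give one bound on the risk. For a second bound, Lemma 2, (1) and (10) give
$$\|\hat m_{\hat g}-\theta\|\le C(\Xi+\tau)+W,$$
so the risk is also at most $C(\tau^2+n_L^{-1}+\delta^2)$. Take the smaller of the two bounds. Trimming does not increase the loss. ∎

**Proof of Corollary 1.** Theorem 2 gives the upper bound, which is trivial for $n_U<4$.

For $B\ge B_0(K)$, every function on the four points with values in $[-3,3]$ extends to a member of $\mathcal G_K$. Thus $\mathcal G_K$ has a switch, and Theorem 1(a) applies. For the two remaining terms, let $X=(X_+,X_-)$, where $X_-$ is an independent fair sign and
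$$\mathbb E[X_+\mid Y,Z]=\tilde Y/(4\lambda),\qquad\lambda\in[1/2,1].$$
No function drifts, and $g^*=\frac12+2\lambda X_+$.

First take $\lambda=1$ and $\theta=\theta_\sigma$, with $N=\lceil n_U^{1/(2\gamma+d)}\rceil$ and $\omega=cN^{-\gamma}$. The labeled laws do not depend on $\sigma$, and neighbors have divergence at most $Cn_U\omega^2/N^d$. For small $c$, Lemma 1 gives the term $n_U^{-2\gamma/(2\gamma+d)}$.

Next take $\theta=(1+\lambda s)/2$ with $\lambda\in\{1,1-cn_L^{-1/2}\}$. The unlabeled laws coincide, and the labeled samples have divergence at most $1/2$ for small $c$. The two curves are at squared distance $c^2v/(4n_L)$. The two-point argument of Lemma 1 gives the term $n_L^{-1}$. ∎

### A.3 General classes

**Proof of Theorem 3.** Let $H(f,g)=\sup_{f'\in\Theta}|\langle f',m_g-f\rangle|$, so that $|\hat H-H|\le\zeta$. Write
$$H_i=H(f_i,g_i),\qquad\xi=\max_i\sum_y|\hat\mu_y(g_i)-\mu_y(g_i)|.$$
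The functions $g_i$ depend only on the target sample. Hoeffding's inequality and a union bound therefore give
$$\mathbb E\xi\le\min\Big\{C\sqrt{\delta^{-d/\gamma}/n_L},\ \mathbb E\xi_L\Big\}.$$
It remains to show that $\|\hat\theta_\delta-\theta\|^2\le C(\kappa+\delta^2+\xi+\zeta)$.

*The population criterion.* For a candidate $(i,a,b)$, put $f=a+bf_i$ and $g=a+bg_i$. Since $1\in\Theta$, the empirical criterion differs by at most $C(\xi+\zeta)$ from
$$\Psi=\|f\|^2+2\nu(g)+4H_i.$$
We have $m_g-f=b(m_{g_i}-f_i)$ and $D_g=bD_{g_i}$. Since $\theta\in\Theta$, (1) gives $|\langle\theta,f-\theta\rangle|\le\nu(g)+2\kappa+2H_i$. Expanding $\|f\|^2$ around $\theta$ yields
$$\|f-\theta\|^2-4\kappa\ \le\ \Psi-\|\theta\|^2\ \le\ \|f-\theta\|^2+4\nu(g)+8H_i+4\kappa.\tag{11}$$

*A good candidate.* Let $i$ be such that $\theta\in\Theta_i$. Since $H(\theta,g^*)=0$, we have $H_i\le2\zeta+\delta^2$. Also $\sup|f_i-\theta|\le\delta$.

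Put $\epsilon=\delta+H_i+\kappa$. If $\epsilon>v_0/4$, then $\kappa+\delta^2+\zeta\ge c$, and the claim follows because the loss is at most 1. So assume $\epsilon\le v_0/4$.

Write $\mu_0=\mu_0(g_i)$ and $\Delta=\Delta(g_i)$. Then $m_{g_i}-\theta=\mu_0+(\Delta-1)\theta+D_{g_i}$. Taking inner products with $1$ and with $\theta$ gives
$$|\mu_0+(\Delta-1)\mathbb E\theta|\le\epsilon,\qquad|\mu_0\mathbb E\theta+(\Delta-1)\mathbb E\theta^2|\le\epsilon.$$
Eliminating $\mu_0$, we find $|\Delta-1|\le2\epsilon/v_0\le1/2$, and then $|\mu_0|\le3\epsilon/v_0$.

Hence $b=1/\Delta$ and $a=-\mu_0/\Delta$ are allowed. This candidate has $\nu(g)=0$ and
$$\|f-\theta\|\le2(\delta+|\mu_0|+|\Delta-1|)\le C\epsilon.$$
By the upper bound in (11), it satisfies
$$\Psi-\|\theta\|^2\le C(\epsilon^2+H_i+\kappa)\le C(\kappa+\delta^2+\zeta).$$
The selected candidate has a value of $\Psi$ that is larger by at most $C(\xi+\zeta)$. The lower bound in (11) completes the proof. ∎

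**Proof of Corollary 2.** If $\mathcal C$ shatters $4J$ points, then $\mathcal G_{\mathcal C}$ has $J$ switches, because $\frac12+2x=-\frac32+4\,\mathbb I(x=1)$ for $x=\pm1$.

For $n\in\{n_L,n_U\}$, let $J$ be the largest $d$-th power that does not exceed $\min(V/4,\,n^{d/(4\gamma+d)})$. Then $J^{-2\gamma/d}\ge\sqrt{J/n}\ge c\,r(V,n)$. Theorem 1(b) gives the terms $r(V,n_L)$ and $r(V,n_U)$, and Theorem 1(a) gives the term $\kappa$.

For the upper bound, apply Theorem 3 with $\delta^2=r(V,n_L)$. A class of VC dimension $V$ has Rademacher complexity at most $C\sqrt{V/n}$ at sample size $n$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). By symmetrization, $\mathbb E\xi_L\le C\sqrt{V/n_L}$.

Symmetrization, the identity $4fg=(f+g)^2-(f-g)^2$ and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\zeta\le C\big(\sqrt{V/n_U}+\mathfrak R_{n_U}\big),$$
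where $\mathfrak R_n$ is the largest Rademacher complexity of $\Theta$ on $n$ points. The entropy bound for $\Theta$ implies $\mathfrak R_n\to0$. For $\gamma>d/2$, Dudley's entropy integral gives $\mathfrak R_n\le Cn^{-1/2}$.

The limit in the statement exists because $M_{v_0}$ is nonincreasing in $n_U$. Finally, $\sqrt{V/n_U}\le r(V,n_L)$ if $n_U\ge Vn_L$, and $\sqrt{V/n_U}=r(V,n_U)$ if $V\le n_U^{d/(4\gamma+d)}$. ∎

**Proof of Proposition 2.** We use the notation of Subsection A.1, with $N=1$ and $\omega=c_1$.

(a) Let $X\in\{-1,1\}$. In the first distribution, $\theta=(1+s+\omega\psi)/2$ and $\mathbb E[X\mid Y,Z]=\tilde Y/4$. In the second, $\theta=(1+s)/2$ and $\mathbb E[X\mid Y,Z]=(\tilde Y+\omega\psi)/4$. By (2), both have $\mathbb E[X\mid Y]=\tilde Y/4$ and drift uncorrelated with $\theta$. Both have $\mathbb E[X\mid Z]=(s+\omega\psi)/4$. The data have the same law, and the curves are at distance $\omega/2$.

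(b) In family (U), the laws $P_y$ do not depend on $\sigma$, and the target law of $X$ is $(P_0+P_1)/2$. By (6),
$$\theta_g-\theta=\frac{a_2}{a_1+a_2}\cdot\frac{u-t}2 .$$
Changing $\sigma$ exchanges $a_1$ and $a_2$. For one value of $\sigma$, the first factor is therefore at least $1/2$ in absolute value. Since $\|u-t\|\ge2\omega$, the bias is at least $\omega/2$.

(c) Let $J=4n_L^2$, and let $X=(I',X_+,X_-)$ take values in $4J$ shattered points. Let $I'$ be uniform on $\{1,\dots,J\}$ and independent of $(Y,Z)$.

In the first distribution, $\theta=(1+s)/2$, and the conditional probabilities of $(x_+,x_-)$ given $(Y,Z,I')$ are $\frac14\{1+\frac14x_+\tilde Y\}$. No function drifts, and $\frac12+2X_+$ is invariant.

In the alternatives, indexed by $\sigma\in\{+,-\}^J$, $\theta=1/2$ and these probabilities are
$$\tfrac14\Big\{1+\tfrac14x_+(\tilde Y+s)+\tfrac14x_-\sigma_{I'}\tilde Y\Big\}.$$
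Here $\frac12+2\sigma_{I'}X_-$ is invariant, and the covariance in Assumption 3 is zero because $\theta$ is constant.

The law of $(X,Z)$ is the same in all cases. Average the alternatives over a uniform $\sigma$. The labeled sample then has the same law as under the first distribution, except on the event that two labeled instances share a value of $I'$. That event has probability at most $2n_L^2/J=1/2$. The two curves are at squared distance $v/4$, so the two-point argument applies. ∎
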